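# A Sharp Threshold for Learning the Score in MGF Error with Application to the Inexact Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Wibisono proved time-uniform guarantees for Langevin sampling with an estimated score, assuming that the squared score error has a finite Moment Generating Function (MGF) of a prescribed order $r$. They left open whether an estimator built from finitely many samples can meet this assumption. We settle this question for $\alpha$-strongly log-concave, $L$-smooth targets on $\mathbb R^d$. Let
$$r_*=\frac1{2(\sqrt L-\sqrt\alpha)^2}.$$
For $r\le r_*$, the minimax squared MGF error from $n$ samples is of order $n^{-2/(d+4)}$. For $r>r_*$, every estimator has a target on which its error is almost surely infinite at every sample size. We then show that other measures of the size of the error cannot avoid this obstruction. A condition on the distribution of the error norm can be both attainable from samples and sufficient for stability of the Langevin dynamics if and only if $L/\alpha\le4$. We also find the exact threshold at every noise level of a score-based generative model. For log-Sobolev targets we find it exactly when $d=1$, and within a factor of $4$ in general.

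## 1 Introduction

Score-based samplers work in two stages. They first learn the score function (the gradient of the log-density) from data, and then use it as the drift of a diffusion. The two stages are usually analyzed separately and joined by an assumption on the score error. For the joint analysis to apply, the first stage must be able to deliver what the second assumes.

Yang and Wibisono [YW22] proposed the MGF error assumption for this role. For targets satisfying a log-Sobolev inequality (LSI), it gives *stable* bounds, meaning bounds that stay finite as the running time grows. They proved such bounds for the Inexact Langevin Dynamics (ILD), the Inexact Langevin Algorithm (ILA), and Denoising Diffusion Probabilistic Modeling (DDPM). They verified the assumption for a kernel estimator that has access to the whole population, and posed the finite-sample case as an open problem. In this paper we determine when the assumption can be met from data, and how much can be gained by replacing it.

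### 1.1 Related work

On the sampling side, weaker assumptions are known to fail. An $L^2$-accurate score controls the Langevin dynamics only over a limited time [LLT22], and [CCSW26] give high-dimensional counterexamples for all $L^p$ errors. The closest lower bound to ours is [GTYZ26]. For $\alpha=L=1$, they show that sub-Weibull error, or MGF error of order $r<1/18$, does not suffice for any sampler that only queries the estimated score. These works construct a bad vector field, and do not ask which errors an estimator can achieve. Exponential integrability of a drift perturbation was used earlier, together with LSI, to study invariant measures; see [Wan17].

On the statistical side, the minimax results we know of concern $L^2$ error. For sub-Gaussian densities with Lipschitz score, [WWY24] found the rate $n^{-2/(d+4)}$ up to logarithms. They pass from Hellinger distance to score error, following [JZ09], and we do the same in the region that contains the data. For univariate log-concave densities, [LFR+25] show that the tails can slow down the $L^2$ rate. For noised data distributions, [PMM24] turn an $L^2$ bound into an exponential moment bound by clipping the estimate, with a loss in accuracy. We are not aware of an earlier minimax rate or impossibility result for estimation in MGF error.

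### 1.2 Contributions

Write $\kappa=L/\alpha$. Our results are as follows.

1. We determine the minimax MGF error for strongly log-concave smooth targets at every order $r$, including the critical one (Theorem 1). Table 1 lists the consequences for [YW22].
2. We bound the critical order for the larger class of smooth LSI targets (Theorem 2). The bounds match when $d=1$, and their ratio tends to $1$ as $\kappa\to\infty$.
3. We consider all assumptions that depend only on the law of the error norm. These include $L^p$, MGF, Orlicz and quantile conditions. One that is attainable and also guarantees stability exists exactly when $\kappa\le4$ (Theorem 3).
4. We extend the threshold to the forward process of DDPM (Theorem 4).

**Table 1.** Which error assumptions can be met from finitely many samples, for strongly log-concave smooth targets. The constants $\alpha_t,L_t$ are defined in Section 2.1.

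| Guarantee | Error assumption | Attainable if and only if |
|---|---|---|
| ILD [YW22, Theorem 1] | MGF, $r=1/\alpha$ | $\kappa\le(1+1/\sqrt2)^2\approx2.91$ |
| ILA [YW22, Theorem 2] | MGF, $r=9/\alpha$ | $\kappa\le(1+1/\sqrt{18})^2\approx1.53$ |
| DDPM [YW22, Theorem 4], at time $t$ | MGF, $r=65/(6\alpha_t)$ | $L_t/\alpha_t\le(1+\sqrt{3/65})^2\approx1.48$ |
| Small long-run bias of ILD | best condition on the error law | $\kappa\le4$ |

## 2 Problem setting

The target is a probability density $\nu=e^{-f}$ on $\mathbb R^d$, with mean $m_\nu$ and score $s_\nu=-\nabla f$. We observe $n$ independent samples from $\nu$. An *estimator* $\hat s_n$ is a vector field that depends on the samples, and possibly on an independent seed, in a jointly measurable way.

### 2.1 Sampling with an estimated score

Given a Lipschitz field $s$, the ILD and the ILA with step size $h$ are
$$dX_t=s(X_t)\,dt+\sqrt2\,dW_t,\qquad x_{k+1}=x_k+h\,s(x_k)+\sqrt{2h}\,z_k,$$
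where the $z_k$ are independent standard Gaussians. We write $\rho_t$ and $\rho_k$ for their laws, conditionally on $s$.

DDPM uses the scores of $\nu_t=\mathrm{Law}(e^{-t}X+\sqrt{1-e^{-2t}}\,Z)$, where $X\sim\nu$ and $Z\sim\mathcal N(0,I_d)$ are independent. For $\lambda\in\{\alpha,L\}$ we put
$$\lambda_t=\frac{\lambda}{e^{-2t}+\lambda(1-e^{-2t})}.$$

### 2.2 Notations and definitions

We write $H_\nu(\rho)$ for the KL divergence, $J_\nu(\rho)=\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2$ for the relative Fisher information, and $\mathrm{TV}\in[0,1]$ for total variation. The Hellinger distance is $\mathrm{Hel}(\rho,\nu)=\|\sqrt\rho-\sqrt\nu\|_{L^2}$, and $\Phi$ is the standard normal distribution function. Unless stated otherwise, $C,c>0$ depend only on $d,\alpha,L$ and may change from line to line.

**Definition 1 (MGF error [YW22]).** For $r>0$,
$$\varepsilon_{\mathsf{mgf}}^2(r,s,\nu)=\frac1r\log\mathbb E_\nu\exp\big(r\|s-s_\nu\|^2\big).$$

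By Jensen's inequality, this is nondecreasing in $r$ and is at least $\mathbb E_\nu\|s-s_\nu\|^2$.

**Definition 2 (Error law and profile).** The *error law* of $(s,\nu)$ is the law of $\|s(X)-s_\nu(X)\|$ for $X\sim\nu$. Its *profile* and *growth rate* are
$$Q(u)=\min\{q\ge0:\nu(\|s-s_\nu\|\le q)\ge\Phi(u)\},\qquad \Gamma(s,\nu)=\limsup_{U\to\infty}\frac2{U^2}\int_0^UQ(u)\,du.$$

The function $Q$ is finite and nondecreasing, and $Q(Z)$ has the error law when $Z\sim\mathcal N(0,1)$. Moreover,
$$\nu(\|s-s_\nu\|>Q(u))\le\Phi(-u)\le\nu(\|s-s_\nu\|\ge Q(u)).\tag{1}$$
If the MGF error of order $r$ is finite, then $\Phi(-u)e^{rQ(u)^2}$ is bounded, so $Q(u)\le(1+o(1))u/\sqrt{2r}$ as $u\to\infty$. Hence
$$\varepsilon^2_{\mathsf{mgf}}(r,s,\nu)<\infty\quad\Longrightarrow\quad\Gamma(s,\nu)\le1/\sqrt{2r}.\tag{2}$$

### 2.3 Assumptions

Fix $0<\alpha<L$, and let $\theta=\sqrt L-\sqrt\alpha$, so that $r_*=1/(2\theta^2)$. We use two classes of targets.

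**Assumption 1 (Class $\mathcal P$).** The gradient $\nabla f$ is $L$-Lipschitz, and $\nu$ satisfies $\alpha$-LSI: $H_\nu(\rho)\le J_\nu(\rho)/(2\alpha)$ for all $\rho$.

**Assumption 2 (Class $\mathcal S$).** The gradient $\nabla f$ is $L$-Lipschitz, and $f$ is $\alpha$-strongly convex.

The class $\mathcal P$ is the one studied in [YW22]. The Bakry–Émery criterion gives $\mathcal S\subset\mathcal P$, so all our lower bounds also hold for $\mathcal P$.

## 3 Main results

### 3.1 Score estimation in MGF error

**Theorem 1 (Minimax MGF error).** Let $d\ge1$.

(a) There is an $L$-Lipschitz estimator such that, for all $n\ge C$ and $\nu\in\mathcal S$, with probability at least $1-C/n$,
$$\varepsilon^2_{\mathsf{mgf}}(r,\hat s_n,\nu)\le Cn^{-2/(d+4)}\qquad\text{for all }r\le r_*.$$

(b) For every $n$ and every estimator there is $\nu\in\mathcal S$ such that, with probability at least $1/2$, we have $\varepsilon^2_{\mathsf{mgf}}(r,\hat s_n,\nu)\ge cn^{-2/(d+4)}$ for all $r>0$.

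(c) For every sequence of estimators $(\hat s_n)$ there is a single $\nu\in\mathcal S$ such that, almost surely,
$$\varepsilon^2_{\mathsf{mgf}}(r,\hat s_n,\nu)=\infty\qquad\text{for all }n\text{ and all }r>r_*.$$

Thus the rate does not deteriorate as $r$ increases to $r_*$. It stays at the $L^2$ rate, with a uniform constant, and then jumps to infinity.

*Proof sketch.* The estimator for (a) is described in Section 4 and analyzed in Appendix B. Part (b) is a standard Fano argument. For (c), we let the curvature of $f$ along one axis be either $\alpha$ or $L$ on each interval $[k!,(k+1)!)$. No vector field can be accurate for two targets whose choices differ infinitely often. This leads to the next lemma, which gives (c) by (2). Appendix C has the full proofs of (b) and (c).

**Lemma 1.** Fix $t\ge0$ and a sequence of estimators. There is $\nu\in\mathcal S$ such that, with samples drawn from $\nu$, almost surely $\Gamma(\hat s_n,\nu_t)\ge\sqrt{L_t}-\sqrt{\alpha_t}$ for all $n$.

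The following example explains the value of $r_*$. It also shows that the blow-up begins within a constant multiple of the range of the data.

**Example 1 (Two targets that agree on the data).** Let $d=1$, $a=\sqrt{2\log(2n)/\alpha}$, and
$$p_0\propto e^{-\alpha x^2/2},\qquad p_1\propto e^{-\alpha x^2/2-(L-\alpha)(x-a)_+^2/2}.$$
Then $\mathrm{TV}(p_0,p_1)\le p_0(x>a)\le1/(4n)$. Put $\beta_0=\alpha$ and $\beta_1=L$. For $x>a$, the two scores differ on $[x,x+1]$ by at least $\theta(\sqrt{\beta_0}+\sqrt{\beta_1})(x-a)$. So any field $s$ has error at least $\theta\sqrt{\beta_i}(x-a)$ on half of this interval, for some $i$. For that $i$,
$$\int_x^{x+1}e^{r|s-s_{p_i}|^2}p_i\ \ge\ c\exp\Big(\beta_i\big[r\theta^2(x-a)^2-\tfrac12(x+1)^2\big]\Big).$$
If $r>r_*$, this exceeds $n$ once $x$ is a large multiple of $a$, depending on $r$. The two sample laws are within $1/4$ in total variation. Hence every estimator incurs this error with probability at least $3/8$ under one of the two targets.

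Combining Theorem 1 with [YW22, Theorem 2] gives the following.

**Corollary 1 (ILA with a learned score).** Suppose $\kappa\le(1+1/\sqrt{18})^2$ and $\nu\in\mathcal S$. With probability at least $1-C/n$, the ILA with the estimator of Theorem 1(a) satisfies, for all $k$ and all $0<h<\alpha/(12L^2)$,
$$H_\nu(\rho_k)\le e^{-\alpha hk/4}H_\nu(\rho_0)+C\big(h+n^{-2/(d+4)}\big).$$
For any larger $\kappa$, every estimator almost surely violates the MGF hypothesis of [YW22, Theorem 2] on some $\nu\in\mathcal S$.

#### 3.1.1 Log-Sobolev targets

Dropping convexity changes the critical order by at most a factor of $4$.

**Theorem 2 (Critical order under LSI).** Let $r_0=r_*$ if $d=1$, and let
$$r_0=\frac{L}{2(L-\alpha)^2}=\frac{r_*}{(1+\kappa^{-1/2})^2}\qquad\text{if }d\ge2.$$
For each $r<r_0$ there is a Lipschitz estimator such that, for all $n\ge C$ and $\nu\in\mathcal P$, we have $\varepsilon^2_{\mathsf{mgf}}(r,\hat s_n,\nu)\le Cn^{-c}$ with probability at least $1-C/n$. Here $C,c$ may also depend on $r$.

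Together with Theorem 1(c), this places the critical order for $\mathcal P$ in $[r_0,r_*]$. The proof is in Appendix D.

### 3.2 Other error assumptions

One might hope to replace the MGF error by another measure of the size of the error. We now consider all such replacements at once.

**Definition 3 (Error criterion).** A *criterion* is any set of probability laws on $[0,\infty)$. A pair $(s,\nu)$ *passes* if its error law belongs to this set.

- A criterion is *sound* if, for every passing pair with $s$ Lipschitz and $\nu\in\mathcal S$, the ILD started at $\rho_0=\nu$ has $\limsup_{t\to\infty}\mathrm{TV}(\rho_t,\nu)\le1/2$.
- A criterion is *attainable* if, for some $n$, some Lipschitz estimator passes with probability at least $1/2$ for every $\nu\in\mathcal S$.

**Theorem 3 (Critical condition number).** A sound and attainable criterion exists if and only if $\kappa\le4$.

*Proof sketch.* For $\kappa\le4$ we use an MGF error with an added linear term, which lets us include the endpoint $\kappa=4$:
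$$\mathcal E(s,\nu)=\log\mathbb E_\nu\exp\Big(\frac{\|s-s_\nu\|^2}{2\alpha}+\frac{\|s-s_\nu\|}{\sqrt\alpha}\Big).$$
The estimator of Theorem 1(a) has $\mathcal E\le Cn^{-1/(d+4)}$ with high probability, and this controls the bias.

**Lemma 2.** If $\nu\in\mathcal S$ and $s$ is Lipschitz, then the ILD satisfies $\limsup_{t\to\infty}\mathrm{TV}(\rho_t,\nu)\le\mathcal E(s,\nu)$ from every initial law.

For $\kappa>4$, Lemma 1 forces $\Gamma>\sqrt\alpha$. We then rearrange the error monotonically over a Gaussian target, as in Gaussian symmetrization, and point it in a fixed direction.

**Lemma 3.** Let $\nu\in\mathcal S$, and let $s$ be $L_s$-Lipschitz with $\Gamma(s,\nu)>\sqrt\alpha$. Let $\gamma=\mathcal N(0,\alpha^{-1}I_d)$. There is an $(L+L_s)$-Lipschitz gradient field $\tilde s$ such that $(\tilde s,\gamma)$ and $(s,\nu)$ have the same error law, and the ILD driven by $\tilde s$ has $\mathrm{TV}(\rho_t,\gamma)\to1$ from every initial law.

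No criterion can accept one of these two pairs and reject the other. The full proof is in Appendix E.

### 3.3 Application to score-based generative models

**Theorem 4 (Threshold along the forward process).** Fix $t\ge0$ and let $r_*(t)=\frac12(\sqrt{L_t}-\sqrt{\alpha_t})^{-2}$. From $n\ge C$ samples of $\nu\in\mathcal S$, one can achieve
$$\varepsilon^2_{\mathsf{mgf}}(r_*(t),\hat s_n,\nu_t)\le Cn^{-2/(d+4)}$$
with probability at least $1-C/n$, where $C$ may depend on $t$. Conversely, for every sequence of estimators there is $\nu\in\mathcal S$ such that almost surely $\varepsilon^2_{\mathsf{mgf}}(r,\hat s_n,\nu_t)=\infty$ for all $n$ and all $r>r_*(t)$.

The proof is in Appendix C. The DDPM assumption [YW22, Assumption 6] requires in particular a finite error of order $65/(6\alpha_h)$ for $\nu_h$. Since $L_h/\alpha_h\to\kappa$ as $h\to0$, it cannot be met over $\mathcal S$ for small step sizes when $\kappa>(1+\sqrt{3/65})^2$.

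## 4 Extrapolated score estimator

An optimal estimator has to be chosen carefully where there are no data. For instance, an estimate that vanishes outside a ball has infinite error for $\mathcal N(0,L^{-1}I_d)$ already at $r=1/(2L)<r_*$. We begin with a pilot density estimate, obtained by the classical method of Le Cam and Birgé.

**Lemma 4.** Let $\mathcal C$ be $\mathcal S$ or $\mathcal P$. There is an estimator $\hat\nu=e^{-\hat f}\in\mathcal C$ such that, for every $\nu\in\mathcal C$, with probability at least $1-C/n$,
$$\mathrm{Hel}(\hat\nu,\nu)\le\eta\quad\text{and}\quad\|m_{\hat\nu}-m_\nu\|\le2,\tag{3}$$
where $\eta=Cn^{-2/(d+4)}$.

Take $\mathcal C=\mathcal S$ and $\ell=\frac32\log(1/\eta)$. Let $\Pi$ be the Euclidean projection onto the convex set $K=\{\hat f\le\ell\}$. Our estimator is
$$\hat s(x)=-\nabla\hat f(\Pi x)-\sqrt{\alpha L}\,(x-\Pi x).\tag{4}$$
It equals the pilot score on $K$. Outside $K$, it continues along each normal ray with slope equal to the geometric mean of $\alpha$ and $L$. The next lemma shows that, with this slope, the decay of the density offsets the extrapolation error.

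**Lemma 5.** If $e^{-f}\in\mathcal S$, then for all $x,y$,
$$r_*\big\|\nabla f(x)-\nabla f(y)-\sqrt{\alpha L}\,(x-y)\big\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

This yields a deterministic conversion from Hellinger error to MGF error.

**Lemma 6.** Let $\nu,\hat\nu\in\mathcal S$ and $0<\eta\le c$. The field (4) is $L$-Lipschitz. If (3) holds, then for $0\le b\le\alpha^{-1/2}$,
$$\mathbb E_\nu\exp\big(r_*\|\hat s-s_\nu\|^2+b\|\hat s-s_\nu\|\big)\le1+C(\eta+b\sqrt\eta).$$

Theorem 1(a) follows from Lemmas 4 and 6 with $b=0$. The three lemmas are proved in Appendix B.

## 5 Conclusion and discussion

For strongly log-concave smooth targets, the MGF assumption can be met from data exactly up to the order $r_*$. Consequently, the guarantees of [YW22] apply to learned scores, uniformly over this class, only for small condition numbers. For the ILD, a better analysis or a different error criterion can extend the range to $\kappa=4$ and no further.

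This limits what can be deduced from the size of the error, and does not prevent sampling. For every $\kappa$, the ILD driven by the pilot score converges to $\hat\nu$, and $H_\nu(\hat\nu)\le C\eta$ on the event (3), by LSI and Lemma 8 below. That argument uses the structure of the estimator, as in [YW22, Appendix E]. Theorem 3 shows that some information beyond the error law is necessary when $\kappa>4$.

Several questions remain. Our estimator uses $\alpha$ and $L$ and is not computationally efficient, and we have not tracked how the constants depend on $d$. For $\mathcal P$, we have not found the optimal rate, nor the exact critical order when $d\ge2$. The rate in Theorem 4 is not claimed to be optimal for $t>0$.

## Appendix A. Review of known results

**Fact 1 (Concentration [BGL14, Chapter 5]).** If $\nu$ satisfies $\alpha$-LSI, then $\mathrm{Cov}_\nu\preceq\alpha^{-1}I_d$. Also $\nu(\langle w,x-m_\nu\rangle\ge u)\le e^{-\alpha u^2/2}$ for unit vectors $w$ and $u\ge0$.

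**Fact 2 (Metric entropy [vdVW96, Theorem 2.7.1]).** For all $M,\delta>0$, the ball of radius $M$ in $C^{1,1}([0,1]^d)$ has a $\delta$-net in supremum norm of log-cardinality at most $C(M/\delta)^{d/2}$.

**Fact 3 (Robust tests [Bir83, LC86]).** Two Hellinger balls at distance at least $\delta$ from each other can be tested from $n$ samples with both worst-case error probabilities at most $e^{-n\delta^2/2}$.

**Fact 4 (Isoperimetry [BL96]).** If $\nu\in\mathcal S$ and $\nu(A)\ge\Phi(u)$, then the $\delta$-neighborhood of $A$ has measure at least $\Phi(u+\sqrt\alpha\,\delta)$.

**Fact 5 (Gradient bound [BGL14, Theorem 4.7.2]).** Let $P_t$ be the exact Langevin semigroup of $\nu\in\mathcal S$. If $0\le\phi\le1$, then $\|\nabla P_t\phi\|\le\frac12\sqrt{\alpha/(e^{2\alpha t}-1)}$.

**Fact 6 (Long-time behavior).** Consider the ILD with a Lipschitz drift $s$ and any initial law.

(i) If there is an invariant probability measure, then $\rho_t$ converges to it in total variation. This is Doob's theorem [KS15], which applies because the transition densities are positive.

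(ii) If $d=1$ and $\int_{\mathbb R}\exp(\int_0^xs)\,dx=\infty$, then $\rho_t([-R,R])\to0$ for every $R$ [Kal02, Chapter 23].

## Appendix B. Proof of Theorem 1(a)

We first record pointwise bounds that hold uniformly over $\mathcal P$.

**Lemma 7.** If $\nu=e^{-f}\in\mathcal P$ has $\|m_\nu\|\le2$, then
$$\tfrac\alpha2(\|x\|-3)_+^2-C\le f(x)\le\tfrac L2(\|x\|+C)^2,\qquad\|\nabla f(x)\|\le L\|x\|+C.$$

*Proof.* The average of $f$ over the unit ball $B(x,1)$ is at most $f(x)+L/2$. By Jensen's inequality and Fact 1,
$$c\,e^{-f(x)}\le\nu(B(x,1))\le e^{-\alpha(\|x\|-3)_+^2/2}.$$
This is the lower bound. It implies that a ball $B(0,C)$ has mass at least $1/2$, so $\min f\le C$. By the lower bound again, a minimizer $x_*$ has $\|x_*\|\le C$. The other two bounds follow from $\nabla f(x_*)=0$ and smoothness. ∎

### B.1 Proof of Lemma 4

By Fact 1 and Chebyshev's inequality, the average of the first half of the sample is within distance $1$ of $m_\nu$ with probability at least $1-C/n$. Translate the remaining $n'=\lfloor n/2\rfloor$ samples by this average. It then suffices to estimate within $\mathcal C_1=\{\nu\in\mathcal C:\|m_\nu\|\le1\}$.

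For $\nu\in\mathcal C_1$ and $j\in\mathbb Z^d$, Lemma 7 bounds the $C^{1,1}$ norm of $\sqrt\nu=e^{-f/2}$ on $j+[0,1]^d$ by $M_j=Ce^{-c\|j\|^2}$. Apply Fact 2 on each cube with accuracy $\delta\sqrt{M_j}$. This gives an $L^2$-net for the square roots, of radius $\delta(\sum_jM_j)^{1/2}$ and log-cardinality at most $C\delta^{-d/2}\sum_jM_j^{d/4}$. Both sums converge. So for every $\delta>0$, the class $\mathcal C_1$ contains a Hellinger $\delta$-net of size at most $\exp(C\delta^{-d/2})$. Choose $\delta=Cn^{-2/(d+4)}$ so that this size is at most $e^{n'\delta^2}$.

For each pair of net points at distance at least $4\delta$, apply Fact 3 to the $\delta$-balls around them. Output a net point that loses none of its tests, or an arbitrary net point if there is none. The net point nearest to $\nu$ wins all its tests with probability at least $1-e^{n'\delta^2}e^{-2n'\delta^2}\ge1-C/n$. In that case the output is within $4\delta$ of this point, and hence within $\eta=5\delta$ of $\nu$. ∎

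### B.2 Proof of Lemma 5

Let $z=x-y$ and $g=\nabla f(x)-\nabla f(y)$, and let $D$ be the right-hand side of the claim. A convex $M$-smooth function $F$ satisfies (see e.g. [THG17])
$$\|\nabla F(x)-\nabla F(y)\|^2\le2M\big(F(x)-F(y)-\langle\nabla F(y),z\rangle\big).$$
Apply this with $M=L-\alpha$ to $f-\frac\alpha2\|\cdot\|^2$ and to $\frac L2\|\cdot\|^2-f$. After expanding, we obtain
$$\|g\|^2-2\alpha\langle g,z\rangle+\alpha L\|z\|^2\le2(L-\alpha)D,$$
$$\|g\|^2-2L\langle g,z\rangle+\alpha L\|z\|^2\le-2(L-\alpha)D.$$
Average these with weights $\sqrt L/(\sqrt L+\sqrt\alpha)$ and $\sqrt\alpha/(\sqrt L+\sqrt\alpha)$. The result is $\|g-\sqrt{\alpha L}\,z\|^2\le2\theta^2D$. ∎

### B.3 Proof of Lemma 6

Translate so that $m_{\hat\nu}=0$. Under (3), Lemma 7 then applies to both $f$ and $\hat f$. For small $\eta$, the set $K$ is nonempty and lies in $B(0,C\sqrt\ell)$. Put $\xi=\hat f-f$.

**Lemma 8.** Let $\nu,\hat\nu\in\mathcal P$ satisfy (3). Then $\int\|\nabla\xi\|^2(\nu+\hat\nu)\le C\eta$. If $\eta\le c$, then also $|\xi|\le1$ and $\|\nabla\xi\|\le1$ on $K=\{\hat f\le\ell\}$.

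*Proof.* Let $\psi=\langle\nabla\xi,\nabla f+\nabla\hat f\rangle-2\Delta\xi$. It is defined almost everywhere and satisfies $|\psi|\le C(1+\|x\|^2)$. Integration by parts, as in score matching [Hyv05], gives
$$\int\psi\,\nu=\int\|\nabla\xi\|^2\nu,\qquad\int\psi\,\hat\nu=-\int\|\nabla\xi\|^2\hat\nu.$$
By Cauchy–Schwarz and Lemma 7,
$$\int\|\nabla\xi\|^2(\nu+\hat\nu)=\int\psi\,(\nu-\hat\nu)\le\eta\Big(2\int\psi^2(\nu+\hat\nu)\Big)^{1/2}\le C\eta.$$

Now let $y\in K$. On $B(y,1)$ we have $\|\nabla\hat f\|\le C\sqrt\ell$, and so $\hat f\le\ell+C\sqrt\ell$. Since $(\sqrt\nu-\sqrt{\hat\nu})^2=\hat\nu\,(e^{\xi/2}-1)^2$,
$$\int_{B(y,1)}(e^{\xi/2}-1)^2dx\le\eta^2e^{\ell+C\sqrt\ell}=\eta^{1/2}e^{C\sqrt\ell}.\tag{5}$$
The right side tends to $0$ as $\eta\to0$.

Suppose $\max(|\xi(y)|,\|\nabla\xi(y)\|)>1$. Choose a sign $\sigma$ and a unit vector $w$ with $\sigma\xi(y)=|\xi(y)|$ and $\sigma\nabla\xi(y)=\|\nabla\xi(y)\|w$. Let $\delta=\min(1,1/(4L))$. If $\|z\|\le\delta$ and $\langle z,w\rangle\ge\delta/2$, then
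$$\sigma\xi(y+z)\ge|\xi(y)|+\tfrac\delta2\|\nabla\xi(y)\|-L\delta^2\ge\delta/4.$$
So the left side of (5) is at least $c$, which is impossible for small $\eta$. ∎

*Proof of Lemma 6.* Write $\lambda=\sqrt{\alpha L}$ and $v=\hat s-s_\nu$. We have $\hat s(x)=-\lambda x-(\nabla\hat f-\lambda\,\mathrm{id})(\Pi x)$. The map $\nabla\hat f-\lambda\,\mathrm{id}$ has Lipschitz constant at most $\max(L-\lambda,\lambda-\alpha)=L-\lambda$, and $\Pi$ is $1$-Lipschitz. Hence $\hat s$ is $L$-Lipschitz.

On $K$ we have $\|v\|=\|\nabla\xi\|\le1$. By Lemma 8,
$$\int_K\big(e^{r_*\|v\|^2+b\|v\|}-1\big)\nu\le C\int\big(\|\nabla\xi\|^2+b\|\nabla\xi\|\big)\nu\le C(\eta+b\sqrt\eta).$$

For $x\notin K$, put $y=\Pi x$ and $z=x-y$. Then $\hat f(y)=\ell$, and $z$ is a positive multiple of $\nabla\hat f(y)$. For small $\eta$, strong convexity gives $\|\nabla\hat f(y)\|^2\ge2\alpha(\ell-\min\hat f)\ge\alpha\ell$. Therefore Lemma 8 yields
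$$f(y)\ge\ell-1,\qquad\langle\nabla f(y),z\rangle\ge(\sqrt{\alpha\ell}-1)\|z\|.$$
Let $A=\|\nabla f(x)-\nabla f(y)-\lambda z\|$. Then $A\le L\|z\|$ and $\|v(x)\|\le A+1$. By Lemma 5, for small $\eta$,
$$\begin{aligned}r_*\|v(x)\|^2+b\|v(x)\|-f(x)&\le r_*A^2-f(x)+C(1+\|z\|)\\&\le-f(y)-\langle\nabla f(y),z\rangle+C(1+\|z\|)\\&\le-\ell+C-\|z\|.\end{aligned}$$
Since $\|z\|\ge(\|x\|-C\sqrt\ell)_+$, the integral over $K^c$ is at most $Ce^{-\ell}\ell^{d/2}=C\eta^{3/2}\ell^{d/2}\le C\eta$. ∎

## Appendix C. Proofs of Theorem 1(b), Theorem 1(c) and Theorem 4

### C.1 Proof of Theorem 1(b)

We adapt the usual bump construction [Tsy09, WWY24] to $\mathcal S$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ and $\|\nabla^2\phi\|_{\mathrm{op}}\le(L-\alpha)/2$. For a binary vector $\tau$ indexed by $j\in\{0,\dots,N-1\}^d$, let
$$g_\tau(x)=N^{-2}\sum_j\tau_j\phi(Nx-j),\qquad p_\tau\propto\exp\big(-\tfrac{\alpha+L}4\|x\|^2-g_\tau(x)\big).$$
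Then $p_\tau\in\mathcal S$, and $p_\tau\ge c$ on $[0,1]^d$. With $G=g_\tau-g_{\tau'}$, Hoeffding's lemma gives
$$H_{p_{\tau'}}(p_\tau)=\log\mathbb E_{p_\tau}e^G-\mathbb E_{p_\tau}G\le N^{-4}/2.$$

By the Varshamov–Gilbert bound, there are $e^{cN^d}$ vectors at pairwise Hamming distance at least $N^d/8$. Their scores are at squared distance at least $cN^{-2}$ in $L^2([0,1]^d)$. Take $N=\lceil Cn^{1/(d+4)}\rceil$ with $C$ large. By Fano's inequality, the test that selects the score nearest to $\hat s_n$ errs with probability at least $1/2$ under some $p_\tau$. When it errs, $\mathbb E_{p_\tau}\|\hat s_n-s_{p_\tau}\|^2\ge cN^{-2}$. The squared MGF error is at least this large. ∎

### C.2 Proof of Lemma 1

In this proof, constants may also depend on $t$.

**Step 1: The targets.** Let $a_k=k!$ for $k\ge1$. For $\omega\in\{\alpha,L\}^{\mathbb N}$, define $V_\omega\in C^{1,1}(\mathbb R)$ by $V_\omega(0)=V_\omega'(0)=0$ and
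$$V_\omega''=\alpha\ \text{ on }(-\infty,a_1),\qquad V_\omega''=\omega_k\ \text{ on }(a_k,a_{k+1}).$$
Let $\nu^\omega\propto\exp(-V_\omega(x_1)-\frac\alpha2\sum_{j\ge2}x_j^2)$. This density belongs to $\mathcal S$, and
$$|V_\omega'(x)-\omega_kx|\le La_k\qquad\text{for }0\le x\le a_{k+1}.\tag{6}$$

The density $\nu_t^\omega$ is the product of a first marginal $e^{-F_\omega}$ and a fixed Gaussian density. Since $\alpha x^2/2\le V_\omega\le Lx^2/2$, we have $F_\omega(0)\le C$. We claim that
$$|F_\omega'(y)-(\omega_k)_t\,y|\le Ca_k\qquad\text{for }0\le y\le e^{-t}a_{k+1}.\tag{7}$$
For $t=0$ this is (6). For $t>0$, put $\sigma^2=1-e^{-2t}$. Differentiating the convolution gives $F_\omega'(y)=(y-e^{-t}\bar x)/\sigma^2$, where $\bar x$ is the mean of the density proportional to $e^{-G}$, with
$$G(x)=V_\omega(x)+\frac{(y-e^{-t}x)^2}{2\sigma^2}.$$
The point $x_0=e^{-t}y/(e^{-2t}+\omega_k\sigma^2)$ lies in $[0,a_{k+1}]$. It satisfies
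$$(y-e^{-t}x_0)/\sigma^2=(\omega_k)_t\,y,\qquad G'(x_0)=V_\omega'(x_0)-\omega_kx_0.$$
As $G$ is $\alpha$-strongly convex, (6) shows that its minimizer $x_*$ is within $La_k/\alpha$ of $x_0$. Under the density proportional to $e^{-G}$, integration by parts gives $\alpha\,\mathbb E(X-x_*)^2\le\mathbb E[G'(X)(X-x_*)]=1$. Thus $|\bar x-x_0|\le Ca_k$, which proves (7).

**Step 2: Two targets.** Let $s$ be any measurable field, and let $\omega^0,\omega^1$ differ in infinitely many coordinates. Put $p_i=\nu_t^{\omega^i}$, $\beta_0=\alpha_t$ and $\beta_1=L_t$. We show that
$$\max_{i\in\{0,1\}}\Gamma(s,p_i)\ge\sqrt{\beta_1}-\sqrt{\beta_0}.\tag{8}$$
After relabeling, $(\omega^0_k,\omega^1_k)=(\alpha,L)$ for infinitely many $k$. Fix a large such $k$, and let $b_k=e^{-t}a_{k+1}-1$. For $0\le x\le b_k$, consider the unit cube $I_x=[x,x+1]\times[0,1]^{d-1}$. By (7) and its integral, everywhere on $I_x$,
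$$\|s_{p_0}-s_{p_1}\|\ge(\beta_1-\beta_0)x-Ca_k,$$
$$-\log p_i\le\tfrac{\beta_i}2(x+1)^2+Ca_k(x+1)\le\tfrac12u_i(x)^2,$$
where $u_i(x)=\sqrt{\beta_i}\,x+C_1a_k$ and $C_1$ is a large constant.

Let $Q_i$ be the profile of $(s,p_i)$. Recall that $\Phi(-u)<\frac12e^{-u^2/2}$ for $u>0$. By (1) and the lower bound on $p_i$, the subset of $I_x$ where $\|s-s_{p_i}\|>Q_i(u_i(x))$ has Lebesgue measure less than $1/2$. So some point of $I_x$ lies in neither of these two subsets. The triangle inequality at that point gives
$$Q_0(u_0(x))+Q_1(u_1(x))\ge(\beta_1-\beta_0)x-Ca_k.$$
Integrating over $x\in[0,b_k]$ and using $Q_i\ge0$, we get
$$\sum_{i=0}^1\frac1{\sqrt{\beta_i}}\int_0^{u_i(b_k)}Q_i(u)\,du\ge\frac{\beta_1-\beta_0}2\,b_k^2-Ca_kb_k.$$
Divide by $b_k^2/2$ and let $k\to\infty$. Since $a_k/b_k\to0$ and $u_i(b_k)^2/b_k^2\to\beta_i$,
$$\sqrt{\beta_0}\,\Gamma(s,p_0)+\sqrt{\beta_1}\,\Gamma(s,p_1)\ge\beta_1-\beta_0.$$
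This implies (8).

**Step 3: One target for all sample sizes.** We randomize the infinite sequence $\omega$, a standard device for lower bounds at a fixed target (cf. [Dev83]). By (8), for each fixed $s$, any two elements of
$$\{\omega:\Gamma(s,\nu^\omega_t)<\sqrt{L_t}-\sqrt{\alpha_t}\}$$
differ in finitely many coordinates. This set is therefore countable, and it is null when the $\omega_k$ are independent fair choices.

Apply this to $s=\hat s_n$ for each value of the sample and the seed. The growth rate is jointly measurable in these variables and $\omega$. By Fubini's theorem, for almost every $\omega$, the bound of the lemma holds for Lebesgue-almost every sample and almost every seed. Since $\nu^\omega$ has a density, the bound holds almost surely when sampling from $\nu^\omega$. A countable intersection over $n$ completes the proof. ∎

### C.3 Proofs of Theorem 1(c) and Theorem 4

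If $r>r_*(t)$, then $1/\sqrt{2r}<\sqrt{L_t}-\sqrt{\alpha_t}$. So Lemma 1 and (2) give the second part of Theorem 4. The case $t=0$ is Theorem 1(c).

For the first part of Theorem 4, let $t>0$, $\sigma^2=1-e^{-2t}$ and $Y=e^{-t}X+\sigma Z$. As in [YW22, Appendix H],
$$-\nabla^2\log\nu_t(y)=\sigma^{-2}I_d-e^{-2t}\sigma^{-4}\,\mathrm{Cov}(X\mid Y=y).$$
By the Cramér–Rao and Brascamp–Lieb inequalities, this covariance lies between $(L+e^{-2t}\sigma^{-2})^{-1}I_d$ and $(\alpha+e^{-2t}\sigma^{-2})^{-1}I_d$. Hence $\nu_t$ is $\alpha_t$-strongly log-concave and $L_t$-smooth. Rescale the samples and add independent noise to obtain samples of $\nu_t$, and then apply Theorem 1(a). ∎

## Appendix D. Proof of Theorem 2

Here constants may depend on $r$. We first find a slope $a>0$ such that, for all $\nu\in\mathcal P$ with $\|m_\nu\|\le2$,
$$r\|\nabla f(x)-ax\|^2-f(x)\le C-c\|x\|^2.\tag{9}$$

**The case $d\ge2$.** By increasing $r$, we may assume $2r(L-\alpha)>1$. Choose $0<a<\alpha$ with $r(L-a)^2<L/2$. By Lemma 7, the function $F=f-\frac a2\|x\|^2+C$ is nonnegative. Its Hessian is at most $(L-a)I_d$, so evaluating $F$ at $x-\nabla F(x)/(L-a)$ gives $\|\nabla F\|^2\le2(L-a)F$. Using the upper bound on $f$ in Lemma 7,
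$$\begin{aligned}r\|\nabla f-ax\|^2-f&\le(2r(L-a)-1)f-ra(L-a)\|x\|^2+C\\&\le\big(r(L-a)^2-L/2\big)\|x\|^2+C(1+\|x\|).\end{aligned}$$
This proves (9).

**The case $d=1$.** Take $a=\sqrt{\alpha L}$ and $u=\sqrt{2(f-\min f)}$. Smoothness and Lemma 7 give
$$|f'|\le\sqrt L\,u,\qquad\sqrt\alpha|x|-C\le u\le\sqrt L|x|+C.$$
To bound $|f'|$ from below, we test the LSI on $\rho=\mathcal N(x,1)$; compare [CS24]. By smoothness, $H_\nu(\rho)\ge f(x)-C$ and $J_\nu(\rho)\le(|f'(x)|+L+1)^2$. Hence $|f'|\ge\sqrt\alpha\,u-C$.

In particular, $f'$ has no zero for $|x|\ge C$. Since $f\to\infty$, it has the sign of $x$ there. Both $|f'(x)|$ and $a|x|$ lie in $[\sqrt\alpha\,u-C,\sqrt L\,u+C]$, so $|f'-ax|\le\theta u+C$ on $\mathbb R$. As $r\theta^2<1/2$, this proves (9).

**The estimator.** Take $\hat\nu\in\mathcal P$ from Lemma 4, assume (3), and translate so that $m_{\hat\nu}=0$. For $R\ge1$, let $\chi(x)=\min\{1,(2-\|x\|/R)_+\}$ and
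$$\hat s(x)=-\chi(x)\nabla\hat f(x)-(1-\chi(x))\,ax.$$
This field is Lipschitz. By convexity,
$$e^{r\|\hat s-s_\nu\|^2}\le\chi\,e^{r\|\nabla\xi\|^2}+(1-\chi)\,e^{r\|\nabla f-ax\|^2}.$$
On $B(0,2R)$ we have $\|\nabla\xi\|\le CR$, and so $e^{r\|\nabla\xi\|^2}-1\le re^{CR^2}\|\nabla\xi\|^2$. Lemma 8 and (9) now give
$$\mathbb E_\nu e^{r\|\hat s-s_\nu\|^2}\le1+Ce^{CR^2}\eta+Ce^{-cR^2}.$$
Take $R^2$ to be a small constant times $\log(1/\eta)$. The right side is then at most $1+C\eta^c$. ∎

## Appendix E. Proof of Theorem 3

### E.1 Proof of Lemma 2

Write $v=s-s_\nu$ and $\mathcal E=\mathcal E(s,\nu)$, which we may assume is finite. First let $\rho_0=\nu$. The entropy identity in [YW22, Appendix B], Young's inequality and LSI give
$$\frac d{dt}H_\nu(\rho_t)=-J_\nu(\rho_t)+\mathbb E_{\rho_t}\Big\langle v,\nabla\log\frac{\rho_t}\nu\Big\rangle\le-\alpha H_\nu(\rho_t)+\frac12\mathbb E_{\rho_t}\|v\|^2.$$
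The Donsker–Varadhan inequality gives
$$\frac1{2\alpha}\mathbb E_{\rho_t}\|v\|^2+\frac1{\sqrt\alpha}\mathbb E_{\rho_t}\|v\|\le H_\nu(\rho_t)+\mathcal E.$$
Combining the two, $\frac d{dt}H_\nu(\rho_t)\le\alpha\mathcal E-\sqrt\alpha\,\mathbb E_{\rho_t}\|v\|$. Since $H_\nu(\rho_0)=0\le H_\nu(\rho_T)$,
$$\frac1T\int_0^T\mathbb E_{\rho_t}\|v\|\,dt\le\sqrt\alpha\,\mathcal E\qquad\text{for all }T>0.\tag{10}$$

Let $\phi\in C_c^\infty$ with $0\le\phi\le1$. Itô's formula for $u\mapsto P_{t-u}\phi(X_u)$ gives
$$\mathbb E_{\rho_t}\phi-\mathbb E_\nu\phi=\int_0^t\mathbb E_{\rho_u}\langle v,\nabla P_{t-u}\phi\rangle\,du.$$
The bound in Fact 5 has integral $\pi/(4\sqrt\alpha)\le1/\sqrt\alpha$ over $(0,\infty)$. Take the supremum over $\phi$, average over $t$, and use (10). This gives
$$\frac1T\int_0^T\mathrm{TV}(\rho_t,\nu)\,dt\le\mathcal E.\tag{11}$$

Let $Y_t$ be the exact Langevin dynamics with $Y_0=X_0$ and the same Brownian motion, so that $Y_t\sim\nu$. Strong convexity gives $\|X_t-Y_t\|\le\int_0^te^{-\alpha(t-u)}\|v(X_u)\|\,du$. By (10), the time averages of $\rho_t$ have bounded first moments, and so they are tight. The Krylov–Bogoliubov theorem then gives an invariant probability measure $\rho_\infty$. By Fact 6(i), the ILD converges to $\rho_\infty$ in total variation from every initial law. Letting $T\to\infty$ in (11) shows that $\mathrm{TV}(\rho_\infty,\nu)\le\mathcal E$. ∎

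### E.2 Proof of Lemma 3

Let $Q$ be the profile of $(s,\nu)$, and let $\mathbf e_1$ be the first basis vector. Define the gradient field
$$\tilde s(x)=-\alpha x+Q(\sqrt\alpha\,x_1)\,\mathbf e_1.$$
Under $\gamma$, the error $\|\tilde s-s_\gamma\|$ is distributed as $Q(Z)$. So the two error laws agree.

The function $\|s-s_\nu\|$ is $M$-Lipschitz with $M=L+L_s$. Fact 4, applied to the set $\{\|s-s_\nu\|\le Q(u)\}$, gives $Q(u+\sqrt\alpha\,\delta)\le Q(u)+M\delta$. Thus $\tilde s$ is Lipschitz, with a diagonal Jacobian whose entries lie in $[-\alpha,M-\alpha]$. Its Lipschitz constant is therefore at most $M$.

The first coordinate of the ILD is an autonomous diffusion. With $u=\sqrt\alpha\,x_1$, the integral of its drift from $0$ to $x_1$ equals
$$\Psi(u)=-\frac{u^2}2+\frac1{\sqrt\alpha}\int_0^uQ.$$
Since $\Gamma(s,\nu)>\sqrt\alpha$, there are $\delta>0$ and $u_j\to\infty$ with $\Psi(u_j)\ge\delta u_j^2$. Also $\Psi'(u)\ge-u$, so $\Psi\ge\delta u_j^2-u_j-1$ on $[u_j,u_j+1]$. Therefore $\int e^\Psi=\infty$.

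By Fact 6(ii), $\rho_t(|x_1|\le R)\to0$ for every $R$. It follows that $\liminf_t\mathrm{TV}(\rho_t,\gamma)\ge\gamma(|x_1|\le R)$. Letting $R\to\infty$ completes the proof. ∎

### E.3 Proof of Theorem 3

Suppose $\kappa\le4$. Then $\theta\le\sqrt\alpha$, so $1/(2\alpha)\le r_*$. By Lemma 4 and Lemma 6 with $b=\alpha^{-1/2}$, the estimator (4) has $\mathcal E(\hat s_n,\nu)\le Cn^{-1/(d+4)}$ with probability at least $1-C/n$, for every $\nu\in\mathcal S$. So the criterion $\mathcal E\le1/2$ is attainable. It is sound by Lemma 2.

Suppose $\kappa>4$, so that $\theta>\sqrt\alpha$. Take any sound criterion, any $n$, and any Lipschitz estimator. Lemma 1 with $t=0$ gives $\nu\in\mathcal S$ such that $\Gamma(\hat s_n,\nu)>\sqrt\alpha$ almost surely. On this event, Lemma 3 gives a pair $(\tilde s,\gamma)$ with the same error law and with $\mathrm{TV}(\rho_t,\gamma)\to1$. Since $\gamma\in\mathcal S$ and $\tilde s$ is Lipschitz, soundness forces the criterion to exclude this law. The estimator therefore passes with probability zero under $\nu$, and the criterion is not attainable. ∎
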